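\documentclass[letterpaper,12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,natbib,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{{\bf Remark}}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\mle}{\hat\beta_{\mathrm{MLE}}}
\allowdisplaybreaks

\begin{document}
\title{Optimal Subsampling for Logistic Regression\\ with a Nearly Linear Number of Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal subsampling replaces a massive data set by $r$ informative observations. For logistic regression, the resulting estimators are known to be asymptotically normal when the number $d$ of covariates is fixed. We keep the optimal subsampling probabilities and change the estimation step. The new estimator reuses the uniform random numbers that selected the subsample, which makes its error symmetric outside an event of small probability. Every linear combination of it is asymptotically normal as soon as $\kappa\log(2d)\to0$, where $\kappa$ is the largest leverage of a row relative to the subsample. When leverages are comparable, this means $d\log(2d)=o(r)$. The covariates may be arbitrary fixed vectors, and sparsity is not assumed. The covariance matrix is that of the efficient unweighted estimator in fixed dimension. A pilot of size $o(r)$ suffices when the linear predictors are bounded. We also give a design in which the existing weighted and unweighted estimators fail once $d\ge r^{3/4}$, and we show that independent sampling needs the factor $\log d$.
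\end{abstract}

\section{Introduction}
Data sets with a very large number of rows often have many columns as well. Subsampling reduces only the rows, so a problem of low dimension for the full data can be one of high dimension for the subsample. Two examples illustrate this.

\begin{example}{\it Census}.
A model for income that adjusts for county and occupation has thousands of indicator covariates. An indicator with frequency $1/d$ has kurtosis of order $d$. Tail conditions that hold uniformly in $d$ are therefore unrealistic.
\end{example}

\begin{example}{\it Particle Collisions}.
The monomials of degree at most three in 18 kinematic features give $d=1330$ dependent covariates with heavy tails. Asymptotic theory that needs $r$ to be much larger than $d^2$ asks for a subsample of many millions.
\end{example}

Let $x_1,\dots,x_n\in\mathbb R^d$ be nonrandom, and let $y_1,\dots,y_n\in\{0,1\}$ be independent with
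\begin{equation}\label{model}
P(y_i=1)=p_i(\beta_0),\qquad p_i(\beta)=\frac{\exp(x_i^T\beta)}{1+\exp(x_i^T\beta)}.
\end{equation}
Random covariates are covered by conditioning on them. Write $w_i(\beta)=p_i(\beta)\{1-p_i(\beta)\}$, $w_i=w_i(\beta_0)$ and $M=\sum_iw_ix_ix_i^T$. Let $\mathcal F_n$ denote the full data and $\mle$ their maximum likelihood estimator (MLE).

\cite{WZM} showed that the optimal subsampling probabilities for a weighted MLE are proportional to $|y_i-p_i(\mle)|h(x_i)$, where $h(x)$ is $\|M^{-1}x\|$ or $\|x\|$ according to the criterion. Their Theorems 5 and 6 give the rate $r^{-1/2}$ and asymptotic normality for a two-step algorithm with $h(x)=\|x\|$. They assume that $d$ is fixed and that the covariates have all exponential moments. Building on the local case-control method of \cite{FH}, \cite{W19} obtained a smaller covariance matrix from an unweighted estimator, under fourth moments. \cite{WK} extended this approach and studied its efficiency. More recent refinements include stratification \citep{WWH} and a second-order analysis of the pilot \citep{WX}. These results also concern a fixed dimension. \cite{GWL} allow a high-dimensional nuisance parameter when it is sparse.

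Without sparsity, the obstacle is bias. For a sample of size $n$, classical normal approximations need roughly $d^2=o(n)$ \citep{Portnoy,HS}, and the jackknife extends this to roughly $d^{3/2}=o(n)$ \citep{Lin}. \cite{SC} describe the bias for $d$ proportional to $n$ when the covariates are Gaussian.

This paper makes two contributions.
\begin{enumerate}
\item {\it Asymptotic normality under a leverage condition}. We construct a subsample estimator with the covariance matrix of \cite{W19}. Its normal approximation holds uniformly over all linear combinations, with an error controlled by $\kappa\log(2d)$, where $\kappa$ is the largest leverage. No distributional assumption is made on the covariates. We prove that the earlier estimators lack this property and that the logarithm is needed.
\item {\it A two-step algorithm for nearly linear dimension}. The same construction supplies the pilot. For bounded linear predictors and comparable leverages, the conclusions of Theorems 5 and 6 of \cite{WZM} then extend from fixed $d$ to $d\log(2d)=o(r)$. The algorithm fits $\{1+o(1)\}r$ rows in total and selects them in $O(nd)$ time.
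\end{enumerate}
Like the unweighted estimator, and unlike the weighted one, our estimator relies on model \eqref{model} being correct. Centering it at $\mle$ instead of $\beta_0$ also requires $n$ to be large compared with $dr$.

Several ingredients come from earlier work. The balancing of the responses by the factor $|y_i-p_i|$ is due to \cite{FH}. The algebra behind \eqref{sym} below is familiar from the exponential loss in boosting \citep{FHT}. The ratio of a weight to a uniform variable is the key used in priority sampling \citep{DLT}. The roles of leverage and of symmetric errors in robust regression go back to \cite{Huber}, and perturbing one observation at a time is a standard way to study such estimators in high dimensions \citep{LBE}. What we add is the reduction of the subsample to a regression with random signs, and a bound on the joint effect of all single sign changes (Lemma~\ref{lem1}).

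Section~\ref{sec2} presents the estimator for a given pilot. Section~\ref{sec3} compares it with the existing ones. Section~\ref{sec4} develops the two-step algorithm, and Section~\ref{sec5} concludes. Proofs are in the Supplementary Material.

\section{General Subsampling Algorithm and its Properties}\label{sec2}
Let $a_1,\dots,a_n\in[0,1/2]$ be sampling scores that do not depend on the responses. Ideally, row $i$ would be drawn with probability $a_i|y_i-p_i(\beta_0)|$. The optimal probabilities correspond to $a_i\propto h(x_i)$. Define
\begin{equation}\label{defs}
r=2\sum_{i=1}^na_iw_i,\qquad
V=\Big(\frac12\sum_{i=1}^na_iw_ix_ix_i^T\Big)^{-1},\qquad
\kappa_i=\frac{x_i^TVx_i}{4},\qquad \kappa=\max_{i:\,a_i>0}\kappa_i,
\end{equation}
where the inverse is assumed to exist. Then $r$ is the expected size of the ideal subsample, and $\kappa_i$ is the leverage of $x_i$ relative to the expected Gram matrix of that subsample. Since $2\sum_ia_iw_i\kappa_i=d$, we have $\kappa\ge d/r$. We call the leverages comparable if $\kappa=O(d/r)$.

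For a small $\tau>0$, define a smoothed step function and its integral by
\[
\psi(u)=\begin{cases}0,&u\le0,\\ 3(u/\tau)^2-2(u/\tau)^3,&0<u<\tau,\\ 1,&u\ge\tau,\end{cases}
\qquad \rho(u)=\int_0^u\psi(t)\,dt .
\]
The function $\rho$ is convex, $0\le\psi'\le3/(2\tau)$, and $\psi'$ has Lipschitz constant $6/\tau^2$. Put $s_i=2y_i-1$ and $z_i=s_ix_i/2$. An estimator is set to zero when its minimization problem has no unique solution.

\begin{algorithm}
\caption{General subsampling algorithm, given a pilot estimate $\tilde\beta$}\label{alg1}
\begin{itemize}
\item {\bf Sampling:} Generate independent $U_i$, uniform on $(0,1)$, and compute
\[
\ell_i=\log\{a_i|y_i-p_i(\tilde\beta)|/U_i\}.
\]
Keep the rows in $S=\{i:\ell_i>-\tau\}$, together with their values $\ell_i$.
\item {\bf Estimation:} Compute
\[
\breve\beta=\arg\min_\beta\sum_{i\in S}\rho\{\ell_i-z_i^T(\beta-\tilde\beta)\},
\qquad \breve V=4\Big(\sum_{i\in S}x_ix_i^T\Big)^{-1}.
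\]
\end{itemize}
\end{algorithm}

The sampling step is Poisson sampling with the usual probabilities multiplied by $e^\tau$. To understand the estimation step, consider the residual at the true parameter, $t_i=\ell_i-z_i^T(\beta_0-\tilde\beta)$. We have
\[
P(s_i=s)=w_i^{1/2}e^{sx_i^T\beta_0/2},\qquad |y_i-p_i(\tilde\beta)|=w_i(\tilde\beta)^{1/2}e^{-s_ix_i^T\tilde\beta/2}.
\]
Hence, for $s=\pm1$ and real $t$,
\begin{align}
P(s_i=s,\ t_i>t)&=w_i^{1/2}e^{sx_i^T\beta_0/2}\min\big\{1,\ a_iw_i(\tilde\beta)^{1/2}e^{-sx_i^T\beta_0/2-t}\big\}\notag\\
&\le a_i\{w_iw_i(\tilde\beta)\}^{1/2}e^{-t}.\label{sym}
\end{align}
Equality holds whenever the second term in the minimum is at most one, and the last expression does not depend on $s$. So, in the relevant range of residuals, the signs $s_i$ are fair coin tosses given the residuals, even though $\tilde\beta\ne\beta_0$. Reversing these signs reverses $\breve\beta-\beta_0$, and this removes the bias.

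Two assumptions are needed to make this precise.

\begin{assumption}\label{a1}
$\kappa\log(2d)\le\tau^7$.
\end{assumption}
\begin{assumption}\label{a2}
The pilot $\tilde\beta$ is nonrandom, and $B(\tilde\beta-\beta_0)\le\tau$, where
\[
B(\delta)=\sum_{i=1}^na_iw_ie^{|x_i^T\delta|}I(|x_i^T\delta|>\tau).
\]
\end{assumption}

Assumption~\ref{a1} can be met with $\tau\to0$ exactly when $\kappa\log(2d)\to0$. Assumption~\ref{a2} holds, for example, if $\max_i|x_i^T(\tilde\beta-\beta_0)|\le\tau$. A pilot and scores computed from independent data are handled by conditioning.

Throughout, $\tau\le\tau_0$ for a sufficiently small absolute constant $\tau_0$. The letters $C$ and $c$ denote positive absolute constants, and matrix inequalities refer to the Loewner ordering. For $v\ne0$, let
\[
Z_v=v^T(\breve\beta-\beta_0)/(v^TVv)^{1/2}.
\]
The first theorem controls the size of the error.

\begin{theorem}\label{thm1}
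Under Assumptions~\ref{a1} and \ref{a2}, there is an event $\Omega$ with $P(\Omega)\ge1-C\tau$ on which the minimizer $\breve\beta$ exists and is unique, $|S|\le(1+C\tau)r$, and
\begin{equation}\label{vhat}
(1-C\tau)V\le\breve V\le(1+C\tau)V.
\end{equation}
Moreover, for all $v\ne0$ and all real $\lambda$,
\begin{equation}\label{mgf}
\E(e^{\lambda Z_v}I_\Omega)\le e^{(1+C\tau)\lambda^2/2},\qquad \E(Z_v^2I_\Omega)\le1+C\tau.
\end{equation}
\end{theorem}

In particular, $\E(\|\breve\beta-\beta_0\|^2I_\Omega)\le(1+C\tau)\mathrm{tr}(V)$. If $\|V\|=O(r^{-1})$, the error in each fixed unit direction is of order $r^{-1/2}$, with no factor depending on $d$. The next theorem gives its distribution.

\begin{theorem}\label{thm2}
Under Assumptions~\ref{a1} and \ref{a2}, with $\Phi$ the standard normal distribution function,
\[
\sup_{v\ne0}\ \sup_{u\in\mathbb R}|P(Z_v\le u)-\Phi(u)|\le C\tau\{\log(1/\tau)\}^{1/2}.
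\]
\end{theorem}

\begin{remark}
These are finite sample statements. Beyond the two assumptions, they place no restriction on the covariates, on $\|\beta_0\|$, or on the proportion of ones. The ratio $r/n$ need not be small.
\end{remark}

\section{Optimal Subsampling in Growing Dimension}\label{sec3}
\subsection{The covariance matrix}
Suppose that all $a_i$ are positive. In the covariance matrix of \cite{WZM}, replace $\mle$ by $\beta_0$ and $|y_i-p_i(\beta_0)|$ by its mean $2w_i$. The result is
\[
V_W=2M^{-1}\Big(\sum_{i=1}^na_i^{-1}w_ix_ix_i^T\Big)M^{-1}.
\]
The matrix Cauchy--Schwarz inequality gives $M(\sum_ia_iw_ix_ix_i^T)^{-1}M\le\sum_ia_i^{-1}w_ix_ix_i^T$, that is, $V\le V_W$. This comparison is the fixed design form of Proposition 1 of \cite{W19}, and $V$ is the fixed design form of the covariance matrix in that paper. Thus Algorithm~\ref{alg1} loses no first-order efficiency to either earlier estimator. With the $A$-optimal scores, $\mathrm{tr}(V)$ is at most the smallest asymptotic mean squared error of the weighted estimator.

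\subsection{The range of dimensions}
Consider the one-way layout in which each standard basis vector of $\mathbb R^d$ occurs $n/d$ times. Let all $a_i$ be equal, as both optimality criteria prescribe, and let $\beta_0=(\theta,\dots,\theta)^T$ for a fixed $\theta\ne0$. Then $V=(4d/r)I$ and $\kappa=d/r$. This simple design shows that the estimation step has to be changed.

\begin{theorem}\label{thm3}
In the one-way layout, let $\tilde\beta$ be the MLE from an independent sample with $r_0/d$ observations per group. Draw a Poisson subsample with probabilities $a_i|y_i-p_i(\tilde\beta)|$. Let $\check\beta$ be either the inverse probability weighted MLE on this subsample, or its unweighted MLE plus $\tilde\beta$. If $d\to\infty$, $d\log d=o(r_0)$, $r_0=o(r)$ and $d^2/(r_0r^{1/2})\to\infty$, then for $v=(1,\dots,1)^T$,
\[
|v^T(\check\beta-\beta_0)|/(v^TVv)^{1/2}\to\infty\quad\text{in probability}.
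\]
\end{theorem}

When $d\ge r^{3/4}$, the last condition follows from $r_0=o(r)$. By contrast, Algorithm~\ref{alg2} below is valid in this layout whenever $d\log d=o(r)$. The next result shows that this range cannot be enlarged to $d\log d=O(r)$.

\begin{theorem}\label{thm4}
In the one-way layout, suppose that rows are included independently, each with probability at most $\min(1/2,2r/n)$. If $r\le(d\log d)/8$, then with probability at least $1-\exp(-d^{1/2})$ the selected covariates do not span $\mathbb R^d$.
\end{theorem}

Theorem~\ref{thm4} concerns identification of the whole coefficient vector under independent sampling. It does not exclude a wider range for dependent sampling, or for one linear combination chosen in advance.

\section{Two-Step Algorithm}\label{sec4}
Assumption~\ref{a2} asks for accurate linear predictors on almost all rows that might be sampled. For general covariates, a Euclidean error of order $(d/r_0)^{1/2}$ from a pilot of size $r_0$ guarantees this only if $r_0$ is much larger than $d^2$. We therefore use the symmetric construction for the pilot too. In Algorithm~\ref{alg2}, $K\ge0$ is a bound on most of the linear predictors.

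\begin{algorithm}
\caption{Two-step algorithm}\label{alg2}
\begin{itemize}
\item {\bf Step 1:} Put each row in $S_0$ independently with probability $\tau e^{-K}a_i$. Generate independent standard exponential variables $E_i$, and compute
\[
\tilde\beta=\arg\min_\beta\sum_{i\in S_0}\rho(E_i-1-K/2-z_i^T\beta).
\]
\item {\bf Step 2:} Apply Algorithm~\ref{alg1} with this pilot to the rows outside $S_0$.
\end{itemize}
\end{algorithm}

With $a_i\propto\|x_i\|$, selecting the two subsamples takes $O(nd)$ time. Both fits are smooth convex problems, for which a Newton iteration costs $O(rd^2)$.

\subsection{Asymptotic properties}
\begin{assumption}\label{a3}
$\sum_ia_iI(|x_i^T\beta_0|>K)\le1$ and $e^{2K}\kappa\log(2d)\le\tau^8$.
\end{assumption}

For bounded linear predictors, Assumption~\ref{a3} can again be met with $\tau\to0$ exactly when $\kappa\log(2d)\to0$. An upper bound on $\kappa$ is enough for choosing $\tau$. If $\max_i|x_i^T\beta_0|\le K$, one is obtained by replacing $w_i$ with $e^{-K}/4$ in \eqref{defs}.

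\begin{theorem}\label{thm5}
Under Assumption~\ref{a3}, all conclusions of Theorems~\ref{thm1} and \ref{thm2} hold for Algorithm~\ref{alg2}, with $|S_0|+|S|$ in place of $|S|$.
\end{theorem}

We now turn to approximating the full data MLE given the data. All quantities, including $d$ and $K$, may depend on $n$.

\begin{theorem}\label{thm6}
Let Assumption~\ref{a3} hold with $\tau\to0$. Fix $k$, and let $L$ be any sequence of nonrandom $k\times d$ matrices of rank $k$. Then
\[
(LVL^T)^{-1/2}L(\breve\beta-\beta_0)\longrightarrow N(0,I_k)
\]
in distribution. If also $d\max_ia_i\to0$ and $d\max_ix_i^TM^{-1}x_i\to0$, then, conditionally on $\mathcal F_n$ in probability,
\[
(LVL^T)^{-1/2}L(\breve\beta-\mle)\longrightarrow N(0,I_k)
\]
in distribution.
\end{theorem}

For a direct comparison with earlier results, let the $x_i$ be independent copies of a random vector $x$, with corresponding weight $w$. For a target size $\bar r\to\infty$, put
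\[
\phi=\E(w\|x\|),\qquad \bar V=\frac{4\phi}{\bar r}\{\E(w\|x\|xx^T)\}^{-1},\qquad
a_i=\frac{\bar r\|x_i\|}{2n\phi}I(\|x_i\|\le Rd^{1/2}).
\]

\begin{corollary}\label{cor}
Suppose that $\sup_{\|v\|=1}\E(v^Tx)^4=O(1)$, that the smallest eigenvalue of $d^{-1/2}\E(w\|x\|xx^T)$ is bounded away from zero, and that $\bar r=o(n)$. Assume one of the following:
\begin{enumerate}
\item[(a)] $|x^T\beta_0|$ is bounded by a constant, and $d\log(2d)=o(\bar r)$;
\item[(b)] $\E e^{\lambda|x^T\beta_0|}=O(1)$ for each $\lambda>0$, and $d\le\bar r^{1-\epsilon}$ for some $\epsilon>0$.
\end{enumerate}
Then $R$, $K$ and $\tau$ can be chosen so that Algorithm~\ref{alg2} fits at most $\{1+o_P(1)\}\bar r$ rows and the first limit of Theorem~\ref{thm6} holds with $\bar V$ in place of $V$. So does the second if $d\bar r+d^4=o(n)$.
\end{corollary}

\begin{remark}
For fixed $d$ and $\bar r=o(n)$, Assumption 4 of \cite{WZM} implies all the conditions of case (b). Taking $L=I$ gives the conclusion of their Theorem 6 for the new estimator, with the covariance matrix $\bar V$ of \cite{W19}. Exponential moments are needed here only for the scalar $x^T\beta_0$.
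\end{remark}

\subsection{Standard error formula}
The matrix $\breve V$ uses only the selected covariates. By \eqref{vhat}, the normal approximations in Theorems~\ref{thm2} and \ref{thm5} remain true with $v^T\breve Vv$ in place of $v^TVv$. The usual Wald intervals therefore have asymptotically correct coverage, uniformly in $v$. For any $m$ nonrandom vectors $v_1,\dots,v_m$, inequality \eqref{mgf} and a union bound show that the intervals
\[
v_j^T\breve\beta\pm(1+C\tau)\{2\log(2m/\alpha)\,v_j^T\breve Vv_j\}^{1/2},\qquad j=1,\dots,m,
\]
cover their targets $v_j^T\beta_0$ simultaneously with probability at least $1-\alpha-C\tau$. There is no restriction on $m$.

\section{Discussion}\label{sec5}
Keeping the random numbers that select an optimal subsample makes normal inference possible in nearly linear dimension. The required leverage condition is the one under which the matrix Chernoff inequality controls the Gram matrix of the subsample. Two questions remain.
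\begin{enumerate}
\item The factor $e^{2K}$ in Assumption~\ref{a3} comes only from the pilot. A pilot built in several stages might reduce it, which would matter for rare events data.
\item We have not optimized the constants or the powers of $\tau$, and we report no numerical experiments. The choice of $\tau$ at moderate sample sizes needs study.
\end{enumerate}

\newpage
\begin{center}{\Large Supplementary Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs}
For matrices, $\|\cdot\|$ is the operator norm. We use the following known facts.
\begin{enumerate}
\item[(F1)] {\it Matrix Chernoff inequality} \citep[Theorem 1.1 and its proof]{Tropp}. Let $W$ be a sum of independent nonnegative definite $d\times d$ matrices of norm at most $q$, with $\mu_-I\le\E W\le\mu_+I$. For $0<\epsilon\le1$,
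\begin{align*}
P\{\lambda_{\max}(W)\ge(1+\epsilon)\mu_+\}&\le de^{-\epsilon^2\mu_+/(3q)},\\
P\{\lambda_{\min}(W)\le(1-\epsilon)\mu_-\}&\le de^{-\epsilon^2\mu_-/(2q)}.
\end{align*}
\item[(F2)] {\it Concentration on the cube} \citep[Sections 5.1 and 5.2]{BLM}. Let $s$ be uniform on $\{-1,1\}^m$, and let $s^{(k)}$ be $s$ with its $k$th sign reversed. If $\sum_k\{f(s^{(k)})-f(s)\}^2\le\sigma^2$ for every $s$, then $\E e^{f-\E f}\le e^{\sigma^2/4}$.
\item[(F3)] {\it Berry--Esseen inequality}. Consider a sum of independent centered variables, each bounded in absolute value by $q$, with total variance $\sigma^2$. Its distribution function is uniformly within $Cq/\sigma$ of that of $N(0,\sigma^2)$.
\item[(F4)] {\it Schur's bound}. $\|Q\|^2\le(\max_k\sum_i|Q_{ik}|)(\max_i\sum_k|Q_{ik}|)$.
\end{enumerate}
Also, since $ue^{-u}$ decreases on $[1,\infty)$,
\begin{equation}\label{elem}
e^{-q/\nu'}\le(\nu'/\nu)e^{-q/\nu}\qquad\text{for }0<\nu'\le\nu\le q.
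\end{equation}

\subsection{Proof of Theorems~\ref{thm1} and \ref{thm2}}
We first prove two lemmas. The first concerns a perturbed linear equation with random signs.

\begin{lemma}\label{lem1}
Let $\xi_1,\dots,\xi_m\in\mathbb R^d$ satisfy $\|\xi_i\|^2\le\nu\le\tau^3$ and $\sum_i\xi_i\xi_i^T\le2I$. Let $H\ge I/2$ be symmetric, and let $|c_i|\le1$. Let $e_i:\mathbb R\to\mathbb R$ satisfy $|e_i|\le\tau$ and $|e_i'|\le6\tau$, and suppose that $e_i'$ has Lipschitz constant $6/\tau^2$. Then, for each $s\in\{-1,1\}^m$, the equation
\begin{equation}\label{fix}
H\delta=\sum_is_i\xi_i\{c_i-e_i(s_i\xi_i^T\delta)\}
\end{equation}
has a unique solution $\delta(s)$. If $s$ is uniform, the remainder $R(s)=\delta(s)-H^{-1}\sum_is_ic_i\xi_i$ satisfies
\[
\E e^{v^TR(s)}\le e^{C\tau^2\|v\|^2}\qquad\text{for all }v\in\mathbb R^d.
\]
\end{lemma}

\begin{proof}
The right side of \eqref{fix} has Lipschitz constant at most $12\tau$ in $\delta$, and $\|H^{-1}\|\le2$. The contraction principle gives a unique solution. By uniqueness, $\delta(-s)=-\delta(s)$, so $\E R(s)=0$.

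Fix $s$, and write $\delta=\delta(s)$, $\Delta_k=\delta(s^{(k)})-\delta$ and $f_i(u)=s_ie_i(s_iu)$. Subtracting \eqref{fix} at $s$ from \eqref{fix} at $s^{(k)}$ gives
\begin{equation}\label{flip}
H\Delta_k=(-2s_kc_k+\gamma_k)\xi_k-\sum_i\xi_i\{f_i(\xi_i^T\delta+\xi_i^T\Delta_k)-f_i(\xi_i^T\delta)\}.
\end{equation}
Here $\gamma_k=s_k\{e_k(u)+e_k(-u)\}$ at $u=\xi_k^T(\delta+\Delta_k)$, so $|\gamma_k|\le2\tau$. It follows that $\|\Delta_k\|\le2(3\nu^{1/2}+12\tau\|\Delta_k\|)$, and hence $\|\Delta_k\|^2\le C\nu$.

By Taylor's theorem, the term in braces in \eqref{flip} equals
\[
f_i'(\xi_i^T\delta)\,\xi_i^T\Delta_k+Q_{ik},\qquad |Q_{ik}|\le3\tau^{-2}(\xi_i^T\Delta_k)^2.
\]
Let $D$ have columns $\Delta_k$, and let $\Xi$ have rows $\xi_i^T$, so that $\|\Xi\|^2\le2$. The column and row sums of $Q$ satisfy
\[
\sum_i|Q_{ik}|\le3\tau^{-2}\|\Xi\Delta_k\|^2\le C\tau^{-2}\nu,\qquad
\sum_k|Q_{ik}|\le3\tau^{-2}\|D^T\xi_i\|^2\le3\tau^{-2}\nu\|D\|^2.
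\]
By (F4), $\|Q\|\le C\tau^{-2}\nu\|D\|\le C\tau\|D\|$. In matrix form, \eqref{flip} reads
\[
D+2H^{-1}\Xi^T\mathrm{diag}(s_kc_k)
=H^{-1}\Xi^T\big[\mathrm{diag}(\gamma_k)-\mathrm{diag}\{f_i'(\xi_i^T\delta)\}\Xi D-Q\big].
\]
The right side has norm at most $C\tau(1+\|D\|)$. Thus $\|D\|\le C+C\tau\|D\|$, which gives $\|D\|\le C$ for small $\tau$. The left side therefore has norm at most $C\tau$. Its $k$th column is $R(s^{(k)})-R(s)$, so
\[
\sum_k\{v^TR(s^{(k)})-v^TR(s)\}^2\le C\tau^2\|v\|^2
\]
for every $s$. The result follows from (F2).
\end{proof}

The second lemma will be applied to both steps of Algorithm~\ref{alg2}.

\begin{lemma}\label{lem2}
Let $b=\tau^3$. Let $\xi_i\in\mathbb R^d$ and $g_i\ge0$ be finitely many fixed vectors and numbers. Let $(s_i,t_i)\in\{-1,1\}\times[-\infty,\infty)$ be independent pairs such that, for $s=\pm1$,
\begin{equation}\label{hyp}
P(s_i=s,\ t_i>t)\le g_ie^{-t}\ \text{ for all real }t,\quad\text{with equality for }t\ge-b.
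\end{equation}
Suppose that $J=2\sum_ig_i\xi_i\xi_i^T$ is invertible, that $\xi_i^TJ^{-1}\xi_i\le\nu$ whenever $g_i>0$, and that $\nu\log(2d)\le3\tau^7$. Then there are a random vector $\delta^*$ and an event $\Omega^*$, with $P(\Omega^*)\ge1-\tau$, for which the following hold. In (ii)--(iv), $v$ is any vector with $v^TJ^{-1}v=1$.
\begin{enumerate}
\item[(i)] On $\Omega^*$, for every index set $S$ containing $T=\{i:t_i>-b\}$, the vector $\delta^*$ is the unique minimizer of $\sum_{i\in S}\rho(t_i-s_i\xi_i^T\delta)$.
\item[(ii)] $\E e^{\lambda v^T\delta^*}\le e^{(1+C\tau)\lambda^2/2}$ for all real $\lambda$.
\item[(iii)] $\sup_u|P(v^T\delta^*\le u)-\Phi(u)|\le C\tau\{\log(1/\tau)\}^{1/2}$.
\item[(iv)] $\E[\{v^T\delta^*-\sum_is_i\psi(t_i)v^TJ^{-1}\xi_i\}^2I_{\Omega^*}]\le C\tau^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
After a linear change of variables, assume that $J=I$. Indices with $g_i=0$ have $t_i=-\infty$ and can be dropped, as can indices with $\xi_i=0$. Put $\nu_i=\|\xi_i\|^2$, so that $2\sum_ig_i\nu_i=d$.

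{\it Construction.} Define
\[
H=\sum_i\psi'(t_i)\xi_i\xi_i^T,\qquad W=\sum_i\psi(t_i)^2\xi_i\xi_i^T,\qquad W_T=\sum_{i\in T}\xi_i\xi_i^T.
\]
By \eqref{hyp}, their means are $I$ multiplied by $\int\psi'(t)e^{-t}dt$, $\int\psi(t)^2e^{-t}dt$ and $e^b$, respectively. All three numbers lie in $[e^{-\tau},e^\tau]$. Each summand has norm at most $3\nu/(2\tau)$. By (F1) with $\epsilon=\tau$, the event
\[
G=\{\|H-I\|\le C\tau,\ \|W-I\|\le C\tau,\ W_T\le2I\}
\]
fails with probability at most $6de^{-c\tau^3/\nu}\le\tau/2$.

The event $G$ depends only on $\mathbf t=(t_i)$. Given $\mathbf t$, the signs $s_i$ for $i\in T$ are independent and uniform, by \eqref{hyp}. Let $\chi$ be the odd function with $\chi(u)=\min\{u,(2b-u)_+\}$ for $u\ge0$, and set
\[
e_i(u)=\int_0^u\{\psi'(t_i-\chi(q))-\psi'(t_i)\}\,dq .
\]
The function $\chi$ is 1-Lipschitz, is bounded by $b$, and vanishes outside $[-2b,2b]$. Hence $|e_i'|\le6b/\tau^2=6\tau$, $|e_i|\le12\tau b\le\tau$, and $e_i'$ has Lipschitz constant $6/\tau^2$. Moreover,
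\begin{equation}\label{agree}
\psi(t_i-u)=\psi(t_i)-\psi'(t_i)u-e_i(u)\qquad\text{for }|u|\le b.
\end{equation}
On $G$, apply Lemma~\ref{lem1} to the indices in $T$ with $c_i=\psi(t_i)$. Let $\delta^*$ be the solution of \eqref{fix} and $R$ its remainder. Off $G$, put $\delta^*=0$.

{\it Proof of (ii)--(iv).} Condition on a value of $\mathbf t$ in $G$, and let $\|v\|=1$. Then
\[
v^T\delta^*=\Lambda+v^TR,\qquad \Lambda=\sum_{i\in T}s_i\psi(t_i)v^TH^{-1}\xi_i .
\]
The variable $\Lambda$ is a sum of independent signs with coefficients at most $2\nu^{1/2}$ in absolute value. Its variance is $\sigma^2=v^TH^{-1}WH^{-1}v=1+O(\tau)$, and $\E(e^{\lambda\Lambda}|\mathbf t)\le e^{\lambda^2\sigma^2/2}$. H\"older's inequality with exponents $1+\tau$ and $1+1/\tau$, together with Lemma~\ref{lem1}, gives
\begin{equation}\label{cmgf}
\E(e^{\lambda v^T\delta^*}|\mathbf t)\le e^{(1+C\tau)\lambda^2/2}\le e^{\lambda^2}.
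\end{equation}
This also holds off $G$, which proves (ii).

By (F3), the conditional distribution function of $\Lambda$ is within $C\tau$ of $\Phi$. By Lemma~\ref{lem1}, $|v^TR|\le C\tau\{\log(1/\tau)\}^{1/2}$ with conditional probability at least $1-\tau$. Since $\Phi$ is Lipschitz, (iii) follows.

The difference in (iv) is $v^TR+\sum_is_i\psi(t_i)v^T(H^{-1}-I)\xi_i$. Both terms have conditional second moment at most $C\tau^2$. This proves (iv) for any $\Omega^*\subset G$.

{\it Proof of (i).} Define
\[
\Omega^*=G\cap\{|\xi_i^T\delta^*|\le\max(b,-t_i)\text{ for all }i\}.
\]
On $\Omega^*$, each $i\notin T$ has $t_i-s_i\xi_i^T\delta^*\le0$, so it contributes nothing to the gradient or the Hessian at $\delta^*$. For $i\in T$, identity \eqref{agree} applies. The gradient at $\delta^*$ is therefore
\[
H\delta^*-\sum_{i\in T}s_i\xi_i\{\psi(t_i)-e_i(s_i\xi_i^T\delta^*)\}=0,
\]
and the Hessian is at least $H-6\tau W_T>0$. By convexity, $\delta^*$ is the unique minimizer.

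It remains to bound $P(G\setminus\Omega^*)$. By \eqref{cmgf}, $P(|\xi_i^T\delta^*|>u\,|\,\mathbf t)\le2e^{-u^2/(4\nu_i)}$. If $kb\le\max(b,-t_i)<(k+1)b$, then $t_i>-(k+1)b$, an event of probability at most $2g_ie^{(k+1)b}$. Since $b^2/(4\nu)\ge1$, it follows from \eqref{elem} that
\[
P(G\setminus\Omega^*)\le4\sum_ig_i\sum_{k\ge1}e^{(k+1)b-k^2b^2/(4\nu_i)}
\le C\sum_ig_ie^{-b^2/(4\nu_i)}\le\frac{Cd}{\nu}e^{-b^2/(4\nu)}.
\]
Put $q=b^2/\nu\ge\log(2d)/(3\tau)$. Then $1/\nu=q\tau^{-6}\le Cq^7$, so the last bound is at most $Cde^{-q/8}\le\tau/2$.
\end{proof}

We now prove the two theorems. Let $\eta_i=x_i^T(\tilde\beta-\beta_0)$, and call row $i$ good if $|\eta_i|\le\tau$. The logarithm of $w_i(\beta)$ is 1-Lipschitz in the linear predictor, so $|\log\{w_i(\tilde\beta)/w_i\}|\le|\eta_i|$. Put $g_i=a_i\{w_iw_i(\tilde\beta)\}^{1/2}$. Summing over the two values of $y_i$ gives
\begin{equation}\label{incl}
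P(i\in S)=2e^\tau g_i\cosh(\eta_i/2)\le2e^\tau a_iw_ie^{|\eta_i|}.
\end{equation}
By Assumption~\ref{a2}, $S$ contains only good rows with probability at least $1-C\tau$.

Apply Lemma~\ref{lem2} to the good rows, with $\xi_i=x_i/2$ and $t_i=\ell_i+s_i\eta_i/2$. For $t\ge-b$, the second term of the minimum in \eqref{sym} is at most $a_ie^{\tau/2+b}\le1$. Thus \eqref{hyp} holds. The rows that are not good contribute at most $2\tau\kappa V^{-1}$ to $V^{-1}=2\sum_ia_iw_i\xi_i\xi_i^T$, by Assumption~\ref{a2} and because $\xi_i\xi_i^T\le\kappa V^{-1}$ when $a_i>0$. Hence
\begin{equation}\label{JV}
(1-C\tau)V^{-1}\le J\le(1+C\tau)V^{-1},
\end{equation}
and we may take $\nu=2\kappa$.

A good row with $t_i>-b$ has $\ell_i>-b-\tau/2>-\tau$, so $T\subset S$. Also, $\ell_i-z_i^T(\beta-\tilde\beta)=t_i-s_i\xi_i^T(\beta-\beta_0)$. By (i), $\breve\beta-\beta_0=\delta^*$ whenever $\Omega^*$ occurs and $S$ contains only good rows.

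For good rows, \eqref{incl} gives $P(i\in S)=\{1+O(\tau)\}2a_iw_i$. Apply (F1), with $q=\kappa$ and $\epsilon=\tau$, to the sum of $I(i\in S)V^{1/2}\xi_i\xi_i^TV^{1/2}$ over the good rows. This yields \eqref{vhat} with probability at least $1-C\tau$. Since $r\ge1/\kappa\ge c\tau^{-7}$, Chebyshev's inequality gives $|S|\le(1+C\tau)r$ with probability at least $1-C\tau$.

Let $\Omega$ be the intersection of these events. The first bound in \eqref{mgf} follows from (ii) and \eqref{JV}. Letting $\lambda\to0$ in (ii) bounds the second moment of $v^T\delta^*$, which gives the second. Theorem~\ref{thm2} follows from (iii) and \eqref{JV}, because rescaling the argument of $\Phi$ by $1+O(\tau)$ changes its value by $O(\tau)$. \qed

\subsection{Proof of Theorems~\ref{thm3} and \ref{thm4}}
Let $N$ be binomial with $k$ trials and mean $\mu\ge1$. The third and fourth moments of $N/\mu-1$ are $O(\mu^{-2})$. If $f$ is bounded and has four continuous derivatives near 1, it differs from its cubic Taylor polynomial at 1 by $O\{(u-1)^4\}$ on the whole line. Therefore
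\begin{equation}\label{bin}
\E f(N/\mu)=f(1)+\tfrac12f''(1)(\mu^{-1}-k^{-1})+O(\mu^{-2}).
\end{equation}
In this subsection, implied constants may depend on $f$ and $\theta$.

Write $m=r/d$, $m_0=r_0/d$ and $p=e^\theta/(1+e^\theta)$. In group $j$, let $\tilde p$ be the pilot proportion, and let $N_1$ and $N_0$ be the numbers of selected ones and zeros. Both estimators equal $\check\beta_j=\tilde\beta_j+\log(N_1/N_0)$. Given the pilot, $N_1$ and $N_0$ are each binomial with $n/d$ trials, with means
\[
\mu_1=\frac m2\,\frac{1-\tilde p}{1-p},\qquad \mu_0=\frac m2\,\frac{\tilde p}{p}.
\]
Thus $\check\beta_j-\theta=\log(N_1/\mu_1)-\log(N_0/\mu_0)$.

Define $\varepsilon_j$ by the same expression, after clipping $\tilde p$ to the interval $p\pm\min(p,1-p)/2$ before sampling, and clipping the two ratios to $[1/2,3/2]$. Since $\log d=o(m_0)$, the Chernoff bound shows that, with probability tending to one, no clipping occurs in any group. The $\varepsilon_j$ are independent, and $\E\varepsilon_j^2=O(1/m)$. Applying \eqref{bin} first to $N_1$ and $N_0$ and then to the pilot gives
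\[
\E\varepsilon_j=\frac1m\E\Big(\frac p{\tilde p}-\frac{1-p}{1-\tilde p}\Big)+O(m^{-2})
=\frac{e^{-\theta}-e^\theta+o(1)}{mm_0},
\]
where we used $m_0=o(m)$. So $(4d/m)^{-1/2}\sum_j\varepsilon_j$ has bounded variance, while its mean has absolute value of order $d^{1/2}/(m^{1/2}m_0)=d^2/(r_0r^{1/2})\to\infty$. This proves Theorem~\ref{thm3}.

For Theorem~\ref{thm4}, use $1-u\ge e^{-2u}$ on $[0,1/2]$. Each group is missed with probability at least $e^{-4r/d}\ge d^{-1/2}$, independently of the others. The probability that no group is missed is at most $(1-d^{-1/2})^d\le\exp(-d^{1/2})$. \qed

\subsection{Proof of Theorem~\ref{thm5}}
Put $\gamma=\tau e^{-K}$ and $\xi_i=x_i/2$, and let $\mathcal K=\{i:|x_i^T\beta_0|\le K\}$. By Assumption~\ref{a3}, $S_0\subset\mathcal K$ with probability at least $1-\tau$. Since $w_i\ge e^{-K}/4$ on $\mathcal K$, we have $\E|S_0|\le\gamma(1+2e^Kr)\le3\tau r$. By Chebyshev's inequality, $|S_0|\le4\tau r$ with probability at least $1-C\tau$.

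For $i\in\mathcal K$, set $t_i=E_i-1-K/2-z_i^T\beta_0$ if $i\in S_0$, and $t_i=-\infty$ otherwise. Then
\[
P(s_i=s,\ t_i>t)=\gamma a_iw_i^{1/2}e^{sx_i^T\beta_0/2}\min\{1,\ e^{-1-K/2-sx_i^T\beta_0/2-t}\}.
\]
So \eqref{hyp} holds with $g_i=a_iw_i^{1/2}/A$, where $A=e^{1+3K/2}/\tau$. We have $w_i^{1/2}\ge2w_i$, and the rows outside $\mathcal K$ contribute at most $(\kappa/2)V^{-1}$ to $V^{-1}$. Hence $J\ge V^{-1}/A$. Lemma~\ref{lem2} applies with $\nu=A\kappa$, because
\begin{equation}\label{Ak}
A\kappa\log(2d)\le3e^{-K/2}\tau^7.
\end{equation}
Consequently $\tilde\beta-\beta_0=\delta^*$ with probability at least $1-2\tau$.

By (ii), $\E e^{\lambda x_i^T\delta^*}\le e^{4A\kappa_i\lambda^2}$ for every row $i$. For rows with $a_i>0$ and $x_i\ne0$, the Cauchy--Schwarz and Chernoff inequalities give
\[
\E\{e^{|x_i^T\delta^*|}I(|x_i^T\delta^*|>\tau)\}\le Ce^{-\tau^2/(32A\kappa_i)}.
\]
Put $q=\tau^2/(A\kappa)$. By \eqref{Ak}, $q\ge e^{K/2}\log(2d)/(3\tau^5)$, so $1/\kappa=Aq/\tau^2\le Cq^4$. Using \eqref{elem} and $2\sum_ia_iw_i\kappa_i=d$, we obtain
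\[
\E B(\delta^*)\le\frac{Cd}{\kappa}e^{-q/32}\le Cde^{-q/64}\le\tau^2.
\]
By Markov's inequality, $B(\tilde\beta-\beta_0)\le\tau$ with probability at least $1-3\tau$.

Step 2 uses the scores $a_i'=a_iI(i\notin S_0)$. Let $r'$, $V'$ and $\kappa'$ be the corresponding quantities in \eqref{defs}. The matrix $\sum_{i\in S_0}2a_iw_iV^{1/2}\xi_i\xi_i^TV^{1/2}$ has mean at most $\tau I$, and its summands have norm at most $\kappa$. By (F1), it is at most $2\tau I$ with probability at least $1-de^{-\tau/(3\kappa)}\ge1-\tau$. In that case,
\[
V\le V'\le(1+C\tau)V,\qquad \kappa'\le2\kappa,\qquad r'\le r.
\]

Let $\mathcal P$ be generated by $S_0$ and by $(y_i,E_i)$ for $i\in S_0$. The bounds on $|S_0|$, $B(\tilde\beta-\beta_0)$ and $V'$ define a $\mathcal P$-measurable event of probability at least $1-C\tau$. The set $S_0$ is independent of the responses, so given $\mathcal P$ the responses outside $S_0$ still follow \eqref{model}. On this event, Assumptions~\ref{a1} and \ref{a2} hold for the scores $a_i'$. Apply Theorems~\ref{thm1} and \ref{thm2} conditionally on $\mathcal P$, replace $V'$ by $V$, and take expectations. \qed

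\subsection{Proof of Theorem~\ref{thm6}}
The first limit follows from Theorem~\ref{thm5} and the Cram\'er--Wold device. For the second, it is likewise enough to treat an arbitrary sequence of vectors $v\ne0$.

Condition on $\mathcal P$, within the event just described. All bounds below are uniform over that event. Take $J$ and $t_i$ from the application of Lemma~\ref{lem2} to Step 2, and scale $v$ so that $v^TJ^{-1}v=1$. By (iv),
\[
Z_v=\sum_i\zeta_i+o_P(1),\qquad \zeta_i=s_i\psi(t_i)v^TJ^{-1}\xi_i,
\]
where the sum is over the good rows outside $S_0$. Each $\zeta_i$ is a function of $(y_i,U_i)$. These variables are independent and centered, with $\zeta_i^2\le C\kappa$ and $\sum_i\E\zeta_i^2=1+O(\tau)$.

Let $m_i=\E(\zeta_i|y_i)$. Since $P(\zeta_i\ne0|y_i)\le2a_i$, the Cauchy--Schwarz inequality gives $m_i^2\le2a_i\E(\zeta_i^2|y_i)$. Hence
\[
\E\Big(\sum_im_i\Big)^2=\sum_i\E m_i^2\le C\max_ia_i\to0,\qquad
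\mathrm{Var}\Big\{\sum_i\E(\zeta_i^2|y_i)\Big\}\le\sum_i\E\zeta_i^4\le C\kappa\to0.
\]
Given $\mathcal F_n$ and $\mathcal P$, the mean and variance of $\sum_i\zeta_i$ therefore tend in probability to 0 and 1. By (F3), and by Markov's inequality for the $o_P(1)$ term,
\[
\E\sup_u|P(Z_v\le u\,|\,\mathcal F_n,\mathcal P)-\Phi(u)|\to0.
\]
By Jensen's inequality, the same holds with conditioning on $\mathcal F_n$ alone.

It remains to change the center. Fix $q>0$. On the ellipsoid $\|M^{1/2}(\beta-\beta_0)\|\le qd^{1/2}$, we have $\max_i|x_i^T(\beta-\beta_0)|\to0$ uniformly. So the Hessian of the negative full data log-likelihood is eventually at least $M/2$ there. The score $g$ at $\beta_0$ satisfies $\E(g^TM^{-1}g)=d$. With probability at least $1-4/q^2$, we have $\|M^{-1/2}g\|<qd^{1/2}/2$. In that case the outward radial derivative is positive on the boundary, and $\mle$ lies in the ellipsoid. Thus $\|M^{1/2}(\mle-\beta_0)\|^2=O_P(d)$. Since $M^{-1}\le(\max_ia_i)V/2$,
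\[
\frac{\{v^T(\mle-\beta_0)\}^2}{v^TVv}=O_P\big(d\max_ia_i\big)=o_P(1).
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}
Here constants may depend on the bounds in the hypotheses. The fourth moment condition gives $\E\|x\|^4\le Cd^2$, so $\phi\le Cd^{1/2}$. For a unit vector $v$, H\"older's inequality gives
\[
cd^{1/2}\le\E\{w\|x\|(v^Tx)^2\}\le\phi^{1/3}\{\E(\|x\||v^Tx|^3)\}^{2/3}\le C\phi^{1/3}d^{1/3}.
\]
Thus $\phi\ge cd^{1/2}$, $\|\bar V\|\le C/\bar r$, and $\max_ia_i\le CR\bar r/n$.

In case (a), let $K$ be the bound on $|x^T\beta_0|$. In case (b), let $K=(\epsilon/4)\log\bar r$. Let $R\to\infty$ so slowly that $R\le\log\bar r$, $R\bar r/n\to0$, and
\[
\tau^8:=e^{2K}R^3d\log(2d)/\bar r\to0.
\]
Then $a_i\le1/2$ eventually. Truncation has a small effect, since for unit $v$,
\[
\E\big[\|x\|\{1+(v^Tx)^2\}I(\|x\|>Rd^{1/2})\big]\le\frac{\E[\|x\|^2\{1+(v^Tx)^2\}]}{Rd^{1/2}}\le\frac{Cd^{1/2}}R.
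\]
So $\E r=\{1+o(1)\}\bar r$, and $r/\bar r\to1$ in probability because $\mathrm{Var}(r)\le\bar r$. Similarly, $\bar V^{1/2}V^{-1}\bar V^{1/2}$ is a sum of independent matrices of norm at most $CR^2d/\bar r$, and its mean lies between $(1-C/R)I$ and $I$. By (F1), it tends to $I$ in operator norm, in probability. Hence $\kappa\le CR^2d/\bar r$ with probability tending to one. In both cases,
\[
\E\sum_ia_iI(|x_i^T\beta_0|>K)\le CR\bar rP(|x^T\beta_0|>K)\to0.
\]
Assumption~\ref{a3} therefore holds with probability tending to one. Theorems~\ref{thm5} and \ref{thm6}, applied conditionally on the covariates, give the bound on the number of rows and the first limit.

If $d\bar r+d^4=o(n)$, let $R$ grow slowly enough that also $Rd\bar r/n\to0$ and $Rd^2/n^{1/2}\to0$. Then $d\max_ia_i\to0$. Moreover, $M\ge2V^{-1}/\max_ia_i\ge(cn/R)I$ with probability tending to one, and $\max_i\|x_i\|^2=O_P(dn^{1/2})$. Hence $d\max_ix_i^TM^{-1}x_i=O_P(Rd^2/n^{1/2})=o_P(1)$, and the second limit follows from Theorem~\ref{thm6}. \qed

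\end{document}
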